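# Quiz Show Games with Categories: The Limits of Closed-Form Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the quiz show games of Yao, Lidbetter and Baykal-Gürsoy (2026), a host attaches main prizes and consolation prizes to $n$ questions, and a contestant answers them in an order of her choice until she makes a mistake. We ask how far the solutions of these games extend when the questions are grouped into categories, each with its own budget. For the first of the three variants, in which the host allocates only main prizes, we extend the closed-form solution to any number of categories. For the other two variants we prove lower bounds. With at most three questions per category, each can simulate every rational matrix game, so that the value and the optimal strategies of both players are recovered by affine maps. With at most two questions per category, computing the value is P-hard, and the value can have $2^{\Omega(n)}$ linear pieces as a function of a single prize. Consequently, every arithmetic formula with comparisons for the value has depth $\Omega(\sqrt n)$ in the worst case, against $O(\log n)$ for the first variant. The lower bounds concern exact solutions and use a number of categories that grows with $n$.

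## 1 Introduction

Kadane (1969) studied a contestant who faces a set of questions with known prizes and known probabilities of success. A correct answer earns a main prize and lets her continue, while a wrong answer earns a consolation prize and ends the quiz. She does best by sorting the questions according to an index.

Yao et al. (2026) turned this problem into a zero-sum game by letting a host distribute the prize money. They considered three variants. They solved the first in closed form and reduced the second to a game between a polymatroid and a simplex. They partly solved the third, in which the host has two pots of money and his strategy set is a sum of two simplices.

Their applications suggest a host with more than two pots. Suppose a reconnaissance drone visits sites in several regions, and each region is known to contain one facility. The adversary decides where each facility is, but cannot move it to another region. Similarly, an inspected state may run several programs, each of which can be housed at only a few sites. In the language of the quiz show, the questions fall into *categories*, and each category has its own budget.

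We show that categories separate the two kinds of prize. Main prizes can still be allocated by a simple rule. Consolation prizes can encode an arbitrary rational matrix game, although the contestant's best response is still given by Kadane's index.

### 1.1 Problem Definitions and Main Results

The set of questions is $V=\{1,\dots,n\}$. The contestant answers question $i$ correctly with probability $\alpha_i\in(0,1)$, independently of the other questions. She chooses an ordering of $V$. Simultaneously, the host chooses a main prize $r_i\ge0$ and a consolation prize $r'_i\ge0$ for each question. The payoff is her expected total winnings, which she maximizes and he minimizes.

The set $V$ is partitioned into categories, and we write $r(K)=\sum_{i\in K}r_i$, and similarly for other vectors. The three variants constrain the host as follows, for each category $K$.

1. The consolation prizes are fixed, and $r(K)=M_K$.
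2. The total is fixed: $r(K)+r'(K)=T_K$.
3. Both pots are fixed: $r(K)=M_K$ and $r'(K)=C_K$.

With one category, these are the games of Yao et al. With one question per category, they reduce to Kadane's problem.

In Section 4 we solve the first variant in closed form (Theorem 3). The form of the optimal strategies survives even if the main prizes are chosen from an arbitrary polymatroid base.

In Section 5 we turn to the second variant. We show that categories of at most three questions can simulate any rational matrix game (Theorem 5). Categories of at most two questions already make the value P-hard to compute, and can force the contestant through $2^{(n-5)/22}$ different strategies as one prize varies (Theorem 6). We deduce, with no complexity assumption, that the value has no closed form in a sense that we make precise (Corollary 7).

In Section 6 we transfer these lower bounds to the third variant, with all budgets positive (Theorem 8). They do not apply to the third variant with a single category.

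## 2 Previous Work

### 2.1 Quiz Show Games

Theorem 1 of Yao et al. (2026) solves the first variant with one category, generalizing the search and rescue game of Lidbetter (2020). The contestant answers some questions in a fixed order and then plays a random cyclic shift of the rest. We use this cyclic strategy throughout. Similar cyclic routings appear in Condon et al. (2009).

For the third variant, Theorem 4 of Yao et al. provides $n$ candidate pairs of strategies and a sufficient condition for optimality. Our Theorems 6 and 8 show that, with categories, a complete list of candidates for the contestant may have to be exponentially long.

### 2.2 Polymatroid Games

Kodialam (2001) and Agnetis et al. (2009) showed that the contestant's strategies form the base of a polymatroid. Hellerstein and Lidbetter (2023) solved the game between a polymatroid base and one simplex, which is a special case of the lexicographically optimal base problem of Fujishige (1980). Yao et al. considered a sum of two simplices. In our hard instances of the second variant, the host's undominated strategies form a sum of many segments or triangles.

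### 2.3 Other Relevant Work

Several restricted classes of linear programs are known to be as hard as general ones; see Itai (1978) and Průša and Werner (2019). We borrow from this literature the use of binary expansions to obtain equations with at most three variables and unit coefficients. Adler and von Stengel (2026) give reductions from rational linear programming to matrix games that run in NC, that is, in polylogarithmic parallel time with polynomially many processors. Our reductions also run in NC.

Our exponential example uses a version, in terms of node potentials, of the recursive flow networks of Zadeh (1973) and Disser and Skutella (2018); see also Carstensen (1983). The idea of deducing depth bounds from numbers of breakpoints is taken from Mulmuley (1999). Klimm et al. (2026) obtain exponentially many breakpoints for a contract design problem over specially constructed polymatroids.

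In our setting the submodular function must be that of the quiz show, and consolation prizes carry no adjustable weights. The main new step, Lemma 4, encodes a linear program under these restrictions. We know of no earlier lower bounds of this kind for quiz show games.

## 3 Strategies and Payoffs

For $i\in V$ and $S\subseteq V$, let
$$
\rho_i=\frac{1-\alpha_i}{\alpha_i},\qquad \Pi(S)=\prod_{i\in S}\alpha_i,\qquad g(S)=1-\Pi(S).
$$
For a non-decreasing submodular function $f$ with $f(\emptyset)=0$, let
$$
\mathcal B(f)=\{x\in\mathbb R^n: x(S)\le f(S)\text{ for all }S\subseteq V,\ x(V)=f(V)\}.
$$

We identify a mixed strategy of the contestant with the vector $x$, where $x_i$ is the probability that the quiz ends with a wrong answer to question $i$. The set of these vectors is $\mathcal B(g)$ (Agnetis et al., 2009). They are positive, since $x_i\ge g(V)-g(V\setminus\{i\})>0$. Question $i$ is answered correctly with probability $x_i/\rho_i$, so the payoff is $x^Ty$, where
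$$
y_i=r_i/\rho_i+r'_i
$$
is Kadane's index. Best responses are found by sorting, so the ellipsoid method computes the value of each variant in polynomial time for rational data (Grötschel et al., 1988).

Call $S$ *tight* for $x\in\mathcal B(f)$ if $x(S)=f(S)$. We use the following form of the greedy theorem of Edmonds (1970).

**(G)** A point $x\in\mathcal B(f)$ maximizes $x^Ty$ over $\mathcal B(f)$ if and only if every set $\{i:y_i\ge\lambda\}$ is tight for $x$. It minimizes $x^Ty$ if and only if every set $\{i:y_i\le\lambda\}$ is tight for $x$.

Let $(Q_1,\dots,Q_\nu)$ be an ordered partition of $V$ into nonempty *blocks*. Put $S_e=Q_1\cup\dots\cup Q_e$ and $S_0=\emptyset$, and fix a cyclic order on each block. The *rotation strategy* $\bar x$ answers the blocks in order. In block $Q$ it starts at question $i$ with probability $\rho_i/\rho(Q)$ and continues cyclically. Every $S_e$ is tight for $\bar x$.

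The first lemma restates the calculation behind Theorem 1 of Yao et al. Let $\phi(Q)=g(Q)/\rho(Q)$.

**Lemma 1.** *For nonempty $Q$ we have $\Pi(Q)\le\phi(Q)<1$. For $i\in Q_e$,*
$$
\bar x_i/\rho_i=\Pi(S_{e-1})\,\phi(Q_e),
$$
*and this quantity is strictly decreasing in $e$.*

*Proof.* Label a block $Q$ cyclically as $1,\dots,k$, so that the question of interest is $k$. Given that the block is reached, this question is answered correctly with probability
$$
\sum_{j=1}^k\frac{\rho_j}{\rho(Q)}\prod_{l=j}^k\alpha_l
=\frac1{\rho(Q)}\sum_{j=1}^k(1-\alpha_j)\prod_{l=j+1}^k\alpha_l=\phi(Q),
$$
since the sum telescopes. The left-hand side is an average of numbers in $[\Pi(Q),1)$. Finally, these bounds give $\Pi(S_e)\phi(Q_{e+1})<\Pi(S_e)\le\Pi(S_{e-1})\phi(Q_e)$. ∎

The second lemma measures how much room there is to perturb a rotation strategy.

**Lemma 2.** *If $S\notin\{S_0,\dots,S_\nu\}$, then*
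$$
g(S)-\bar x(S)\ge\frac{\Pi(V)\,(\min_i\rho_i)^3}{\rho(V)}>0.
$$

*Proof.* There are $j\notin S$ and $i\in S$ such that the block of $j$ is no later than the block of $i$, for otherwise $S$ would be some $S_e$. With probability at least $\rho_j/\rho(V)$, question $j$ starts its block and so precedes $i$.

Suppose it is decided in advance which questions the contestant would get wrong. Then $g(S)-\bar x(S)$ is the probability that one of these questions lies in $S$ but the first of them does not. This happens if $j$ precedes $i$ and these are the only two such questions. The latter event is independent of the ordering and has probability $\Pi(V)\rho_i\rho_j$. ∎

## 4 Fixed Consolation Prizes

In the first variant, the host can treat each category as if it were the only one. He uses its budget to raise its lowest indices to a common level.

We prove this in a more general setting, where he chooses $r$ from a polymatroid base $\mathcal B(f)$. Categories correspond to $f(S)=\sum_{K:K\cap S\ne\emptyset}M_K$.

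**Theorem 3.** *Suppose $r'$ is fixed and the host chooses $r\in\mathcal B(f)$. His unique optimal allocation is the minimizer $r^*$ of $\sum_i\rho_iy_i^2$. Let $y^*$ be its index vector. The rotation strategy whose blocks are the level sets of $y^*$, in decreasing order of index, is optimal for the contestant.*

*In the first variant with categories, $y_i^*=\max\{\lambda_K,r'_i\}$ for $i\in K$, where*
$$
\lambda_K=\min_{k\in K}\ \frac{M_K+\sum_{j\in K:\,r'_j\le r'_k}\rho_jr'_j}{\sum_{j\in K:\,r'_j\le r'_k}\rho_j}.
$$
*The value is*
$$
v=\sum_{i\in V}y_i^*(1-\alpha_i)\prod_{j\prec i}\alpha_j,
$$
*where $j\prec i$ means that $y_j^*>y_i^*$, or that $y_j^*=y_i^*$ and $j<i$.*

*Proof.* Let $\bar x$ be the rotation strategy in the statement. By (G), it is a best response to $y^*$.

The gradient of $\frac12\sum_i\rho_iy_i^2$ with respect to $r$ is $y$. Hence $r^*$ minimizes $r^Ty^*$ over $\mathcal B(f)$, and by (G) all the sets $V\setminus S_e$ are tight for $r^*$.

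Against $\bar x$, the coefficient of $r_i$ in the payoff is $\bar x_i/\rho_i$. By Lemma 1, it is constant on blocks and strictly decreasing from one block to the next. By (G), an allocation is a best response to $\bar x$ exactly when all the sets $V\setminus S_e$ are tight for it. Thus $(\bar x,r^*)$ is an equilibrium. The ordering $\prec$ is also a best response to $y^*$, which gives the value.

For uniqueness, let $r$ be optimal, with index vector $y$. Then $\bar x$ is a best response to $y$, so $y$ is constant on blocks by (G) and Lemma 2. Also $r$ is a best response to $\bar x$, so $r(Q_e)=r^*(Q_e)$ for every $e$. Since $r(Q_e)=\sum_{i\in Q_e}\rho_i(y_i-r'_i)$, we obtain $y=y^*$.

Finally, with categories, $\lambda_K$ is the largest $\lambda$ satisfying $\sum_{i\in K}\rho_i\max\{\lambda-r'_i,0\}\le M_K$, and it gives equality. So the allocation $r_i=\rho_i\max\{\lambda_K-r'_i,0\}$ is feasible. It spends money only on questions of least index in their category, which is the first-order condition for minimizing the convex function $\sum_i\rho_iy_i^2$. ∎

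**Remark.** Theorem 3 also solves the other two variants when the questions within each category are equally difficult. The undominated index vectors are then the non-negative vectors with a prescribed sum on each category, as in the first variant with $r'=0$.

## 5 Fixed Total Prize Money

All instances in this section have $\alpha_i>1/2$, and so $\rho_i<1$, for every $i$. Moving money from $r_i$ to $r'_i$ then strictly lowers the payoff, as in Lemma 2 of Yao et al. We may therefore assume that the host offers only consolation prizes. His strategies are the vectors $y\ge0$ with $y(K)=T_K$, and a strategy $x$ guarantees the contestant
$$
\sum_KT_K\min_{i\in K}x_i. \tag{1}
$$

Now the categories interact. Take one category with budget $1$ and success probabilities $0.8$ and $0.7$. The host's unique optimal strategy puts everything on the easier question. If there are two copies of this category, doing so in both concedes $1-0.8^2=0.36$, whereas splitting both budgets evenly concedes only $(1-0.56^2)/2=0.3432$.

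### 5.1 Encoding a Linear Program

We call a linear program *simple* if it has the form
$$
\omega=\min\{\beta^Tz: Az=c,\ z\in Z\},\qquad
Z=\{z\in[0,1]^m: z_j\ge z_{j+1}\text{ for all }j\in J\},
$$
where:

- $A$ is a $0/1$ matrix with no zero row or column, and $\beta\in[-1,1]^m$;
- $J\subseteq\{1,\dots,m-1\}$, and for $j\in J$ each of $z_j,z_{j+1}$ has zero cost and occurs in exactly one equation.

We call the constraints indexed by $J$ *links*. A *multiplier* of a feasible simple program is a vector $\pi$ such that
$$
\beta^Tz-\pi^T(Az-c)\ge\omega\quad\text{for all }z\in Z. \tag{2}
$$

Create one question for each nonzero entry of $A$. The questions in row $k$ form a category $K_k$, and those in column $j$ form a block $B_j$. For each $j\in\{0,\dots,m\}\setminus J$, create one more question, called a *separator*, which is both a category and a block on its own. Order the blocks as $B_1,\dots,B_m$, with separator $0$ at the start and separator $j\ge1$ directly after $B_j$. Call the resulting ordered partition $(Q_1,\dots,Q_\nu)$, and let $n$ be the number of questions. Note that $m\le n-2$ and $|B_j|\le n-2$.

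Let $L_j$ be the number of separators after $B_j$. Give the $l$th separator from the end the budget $l$, and give $K_k$ the budget $c_k+\sum_jA_{kj}L_j$. For $z\in\mathbb R^m$, let $y(z)$ equal $L_j+z_j$ on $B_j$ and equal the budget on each separator. Then:

- $y(z)$ is non-increasing from block to block if and only if $z\in Z$, and in that case all its entries are at least $1$;
- $y(z)$ spends exactly the budgets if and only if $Az=c$.

It remains to choose the probabilities so that the host must keep the prizes equal within each block, and prefers small values of $\beta^Tz$. Put
$$
t=\frac1{6n^3},\qquad \varepsilon=t^4.
$$

**Lemma 4.** *There are probabilities $\alpha_i$, depending only on $A$, $J$ and $\beta$, such that $\Pi(V)>1-1/(2n)$, every $\rho_i\ge t$, and the $\rho_i$ within a category differ by a factor of at most $1+1/n$. With these probabilities, the following hold whenever the program is feasible and has a multiplier with $\|\pi\|_\infty\le m$.*

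*(a) The value of the game is $v_0+\varepsilon\omega$, where $v_0$ is an explicit affine function of $c$.*

*(b) The optimal strategies of the host are exactly the vectors $y(z)$ with $z$ optimal in the program.*

*(c) If $x$ is optimal for the contestant, then the numbers $(\min_{i\in K_k}x_i-t)/\varepsilon$ form a multiplier. Every multiplier with $\|\pi\|_\infty\le m$ arises in this way.*

*Proof.* **The probabilities.** Let $s_0=1$ and, for $j=0,\dots,m$, let
$$
s_{j+1}=\begin{cases}s_j-t,& j\in J,\\ s_j-3nt,& j\notin J.\end{cases}
$$
All these numbers lie in $(1-1/(2n),1]$. Set $\rho_i=t/s_j$ for $i\in B_j$. Any two of these odds differ by a factor of at most $1+1/n$.

For $1\le j\le m$, define
$$
w_j=t|B_j|+\varepsilon\beta_j,\qquad E_j=\frac{w_j}{g(B_j)},\qquad X_j=E_j\Pi(B_j)=E_j-w_j.
$$
These numbers are positive. Also put $X_0=1$ and $E_{m+1}=s_{m+1}$. We will make $E_j$ and $X_j$ the probabilities of entering and of completing $B_j$.

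By Lemma 1, the interval $[X_j,E_j]$ contains
$$
E_j\phi(B_j)=\frac{w_j}{\rho(B_j)}=s_j\Big(1+\frac{\varepsilon\beta_j}{t|B_j|}\Big),
$$
which is within $t$ of $s_j$. The interval has length $w_j\le(n-1)t$, so both $E_j$ and $X_j$ are within $nt$ of $s_j$.

For $j\notin J$, it follows that $X_j-E_{j+1}\ge nt$. We give separator $j$ the success probability $E_{j+1}/X_j\in(0,1)$. For $j\in J$, the blocks $B_j$ and $B_{j+1}$ are singletons of zero cost, so $X_j=s_j=s_{j+1}+t=E_{j+1}$, and no separator is needed.

By induction, the rotation strategy $\bar x$ reaches $B_j$ with probability $E_j$, and $\Pi(V)=s_{m+1}>1-1/(2n)$. In particular every $\alpha_i>1/2$. We also have
$$
\bar x(B_j)=w_j,\qquad \bar x_i=t+\varepsilon\beta_j/|B_j|\quad(i\in B_j). \tag{3}
$$
A separator has $\rho_i\ge1-\alpha_i\ge nt$, so every $\rho_i\ge t$. Moreover $\rho(V)\le\prod_i(1+\rho_i)-1=1/\Pi(V)-1<1$. Lemma 2 now gives
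$$
g(S)-\bar x(S)\ge t^3/2\quad\text{for }S\notin\{S_0,\dots,S_\nu\}. \tag{4}
$$

**The host's guarantee.** Put $v_0=\bar x^Ty(0)+t\,\mathbf 1^Tc$. For $z\in Z$, the strategy $\bar x$ maximizes $x^Ty(z)$, by (G). Since $\sum_j|B_j|z_j=\mathbf 1^TAz$, equation (3) gives
$$
\max_{x\in\mathcal B(g)}x^Ty(z)=\bar x^Ty(z)=v_0+t\,\mathbf 1^T(Az-c)+\varepsilon\beta^Tz. \tag{5}
$$
Thus, if $z^*$ is optimal in the program, $y(z^*)$ holds the payoff to $v_0+\varepsilon\omega$.

**The contestant's guarantee.** Let $\pi$ be a multiplier with $\|\pi\|_\infty\le m$, and put $\delta=\beta-A^T\pi$. Then $\|\delta\|_1\le m+(n-2)m\le n^2$. By (2), $z^*$ minimizes $\delta^Tz$ over $Z$.

For $1\le e<\nu$, let $\ell_e(z)$ be the drop in $y(z)$ from $Q_e$ to $Q_{e+1}$. The variables between two consecutive separators range over a simplex $1\ge z_j\ge\dots\ge z_{j'}\ge0$, whose barycentric coordinates are the drops between those separators. The set $Z$ is the product of these simplices.

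On each simplex, the corresponding part of $\delta^T(z-z^*)$ takes values in $[0,n^2]$. Expanding it in barycentric coordinates, we obtain an identity
$$
\delta^T(z-z^*)=\sum_{e=1}^{\nu-1}\mu_e\ell_e(z),\qquad 0\le\mu_e\le n^2. \tag{6}
$$
Put $\mu_0=\mu_\nu=0$. Comparing coefficients of $z_j$ shows that $\delta_j=\mu_e-\mu_{e-1}$ when $B_j=Q_e$.

Define
$$
x_i^*=\begin{cases}t+\varepsilon\pi_k,& i\in K_k,\\ \bar x_i-\varepsilon(\mu_e-\mu_{e-1}),& i\text{ is a separator and }Q_e=\{i\}.\end{cases}
$$
Then $x^*(B_j)=w_j-\varepsilon\delta_j$. So $x^*(Q_e)=\bar x(Q_e)-\varepsilon(\mu_e-\mu_{e-1})$ for every block, and summing gives
$$
x^*(S_e)=g(S_e)-\varepsilon\mu_e\le g(S_e), \tag{7}
$$
with equality for $S_\nu=V$.

Also $|x_i^*-\bar x_i|\le n^2\varepsilon$ for every $i$, so $\|x^*-\bar x\|_1\le n^3\varepsilon=t^3/6$. By (4), we have $x^*(S)<g(S)$ for all $S\notin\{S_0,\dots,S_\nu\}$. Hence $x^*\in\mathcal B(g)$.

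Summation by parts, with (7) and (6), gives
$$
(\bar x-x^*)^Ty(z^*)=\varepsilon\sum_e\mu_e\ell_e(z^*)=0.
$$
So $x^*$ earns $v_0+\varepsilon\omega$ against $y(z^*)$. Since $x^*$ is constant on each category, it earns the same against every strategy of the host. This proves (a) and the last sentence of (c).

**All optimal strategies.** Let $y$ be optimal for the host. Then $x^*$ is a best response to $y$. Only the sets $S_e$ can be tight for $x^*$, so by (G), $y$ is constant on blocks and non-increasing from block to block. As $y$ spends the budgets, it equals $y(z)$ for a feasible $z$. By (5), such a vector is optimal exactly when $\beta^Tz=\omega$. This proves (b).

Let $x$ be optimal for the contestant, and put $\tau_k=\min_{i\in K_k}x_i$. For $z\in Z$, the vector $y(z)$ is non-negative and its sum over $K_k$ is the budget plus $(Az-c)_k$. By (1) and (5),
$$
v_0+\varepsilon\omega+\tau^T(Az-c)\le x^Ty(z)\le v_0+t\,\mathbf 1^T(Az-c)+\varepsilon\beta^Tz.
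$$
This is (2) for $\pi=(\tau-t\mathbf 1)/\varepsilon$, which completes the proof of (c). ∎

For rational data, the instance and $v_0$ can be computed in NC. They are given by a bounded number of layers of sums, products, quotients and powers with exponent at most $n$.

### 5.2 Three Questions per Category

Consider a matrix game $G$ in which the row player maximizes. If $G$ is rational, a positive affine change of payoffs makes its entries multiples of $2^{-L}$ in $(0,1)$, with $L$ polynomial in the input length.

**Theorem 5.** *Let $G$ be an $m_1\times m_2$ matrix whose entries are multiples of $2^{-L}$ in $(0,1)$. One can construct in NC a number $v_1$ and an instance of the second variant, with $n=O(m_1m_2L)$ questions and at most three per category, such that:*

*(a) the value is $v_1+(6n^3)^{-4}\operatorname{val}(G)$;*

*(b) an explicit affine map takes the host's optimal strategies bijectively to those of the column player;*

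*(c) an explicit affine map takes the contestant's optimal strategies onto those of the row player.*

*Proof.* Let $\gamma=\operatorname{val}(G)\in(0,1)$. Take *primary* variables $q_1,\dots,q_{m_2}$ and $u_0,\dots,u_{m_1}$ in $[0,1]$, and put
$$
H_0=\sum_jq_j-1,\qquad H_i=(Gq)_i+u_i+u_0-1\quad(1\le i\le m_1).
$$
The minimum of $-u_0$ subject to $H_0=\dots=H_{m_1}=0$ is $\omega=\gamma-1$. It is attained exactly when $q$ is an optimal column strategy, $u_0=1-\gamma$ and $u_i=\gamma-(Gq)_i$. We rewrite this problem as a simple program without links.

To average two variables $z$ and $z'$, introduce seven new variables and the equations
$$
\begin{gathered}
z+\xi_1+\xi_2=1,\qquad \xi_1+\xi_3=1,\qquad \xi_2+\xi_3=1,\\
z'+\xi'_1+\xi'_2=1,\qquad \xi'_1+\xi'_3=1,\qquad \xi'_2+\xi'_3=1,\\
\xi_1+\xi'_1+z''=1.
\end{gathered}
$$
For $z,z'\in[0,1]$ they have a unique solution. It lies in $[0,1]^7$ and has $z''=(z+z')/2$. Call the left side minus the right side of an equation its *residual*. For arbitrary values of the variables, $z''-(z+z')/2$ is a fixed linear combination of the seven residuals, with coefficients $\pm1/2$ and $1$.

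Add a variable that is set to $0$ by its own equation. Starting from it, we obtain $G_{ij}q_j$ by $L$ averagings: read the binary digits of $G_{ij}$ from last to first, averaging with $q_j$ for a one and with the zero variable for a zero.

Let $N$ be the least power of two with $N\ge m_2+2$. For each $i=0,\dots,m_1$, a binary tree of $N-1$ averagings, padded with zeros, produces a variable whose intended value is $(H_i+1)/N$. The *$i$th output equation* sets this variable to $1/N$.

The program has $O(m_1m_2L)$ equations, each with at most three variables, and $m\ge7(N-1)\ge2N$. It has two further properties.

1. For any values of the primary variables in $[0,1]$, the non-output equations have a unique solution. It lies in $[0,1]^m$, depends affinely on those values, and gives the $i$th output equation the residual $H_i/N$.
2. Identically in all the variables, $H_i/N$ equals the residual of the $i$th output equation plus a combination of non-output residuals with coefficients in $[-1,1]$.

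The second property follows by induction: the error of an average is the average of the errors of its inputs, plus a combination of seven new residuals.

Let $p$ be an optimal row strategy. On $[0,1]^m$,
$$
-u_0+\sum_{i\ge1}p_iH_i-\gamma H_0=\Big(p^TGq-\gamma\sum_jq_j\Big)+\sum_{i\ge1}p_iu_i+\gamma-1\ge\omega.
$$
By property 2, this is inequality (2) for a vector $\pi$ with $\|\pi\|_\infty\le N(1+\gamma)\le m$. Its entry for the $i$th output equation, $i\ge1$, is $-Np_i$. Hence Lemma 4 applies. Together with property 1, it gives (a), with $v_1=v_0-\varepsilon$, and (b).

Conversely, take any multiplier, and write its entry for the $i$th output equation as $-Np_i$. By property 1,
$$
-u_0+\sum_{i\ge1}p_iH_i\ge\gamma-1
$$
for every probability vector $q$ and every $u\in[0,1]^{m_1+1}$. Equality holds at an optimal solution, where $0<u_0<1$ and $u_i<1$. So the coefficient $\sum_{i\ge1}p_i-1$ of $u_0$ vanishes, and the coefficient $p_i$ of $u_i$ is non-negative. Setting $u=0$ gives $p^TGq\ge\gamma$ for all $q$, so $p$ is an optimal row strategy.

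The category of the $i$th output equation is a single question, say $o_i$. By Lemma 4(c), the map $p_i=(t-x_{o_i})/(N\varepsilon)$ satisfies (c). ∎

**Remark.** These instances have no extreme parameters. The budgets lie between $1$ and $3n$, and the failure probabilities are bounded below by an inverse polynomial. The odds $\rho_i$ within a category agree to a factor of $1+1/n$. If they agreed exactly, Theorem 3 would solve the game.

### 5.3 Two Questions per Category

We now show that closed forms are lost as soon as a category may contain more than one question.

**Theorem 6.** *Consider the second variant with at most two questions per category.*

*(a) Computing the value for rational data is P-hard under NC reductions.*

*(b) For every $d\ge1$ there is an instance with $n=22d+5$ questions whose value has $2^d$ linear pieces as the budget of one single-question category ranges over an interval. Any set containing an optimal contestant strategy for each such budget has at least $2^d$ elements.*

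*Proof.* We first encode an inequality $z-z'\le h$, where $0\le h<1$. Introduce two consecutive variables $\xi,\xi'$ of zero cost, with
$$
\xi+z=1,\qquad \xi'+z'=1-h,\qquad \xi\ge\xi',
$$
the last constraint being a link. For $z,z'\in[0,1]$, this system has a solution in $[0,1]^2$ exactly when $z-z'\le h$ and $z'\le1-h$.

Consider a feasible simple program built from such inequalities and from equations fixing single variables. After negating the columns of the linked variables, each constraint has at most one coefficient $1$ and at most one coefficient $-1$. The constraint matrix is therefore totally unimodular.

By duality and Carathéodory's theorem, $\beta$ is a combination of linearly independent normals of constraints active at an optimum, with the appropriate signs on the inequalities. The coefficients of the equations form a multiplier. By total unimodularity, each has absolute value at most $\|\beta\|_1\le m$. So Lemma 4 applies to every such program.

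(a) Take a flow network with no isolated nodes and positive capacities $\kappa_{ij}$, scaled to sum to $1$. Introduce a variable $z_i$ for each node, fixed to $1$ at the source and $0$ at the sink. For each arc $(i,j)$ introduce $z_{ij}$, with $z_i\le z_{ij}$ and $z_j\le z_{ij}$. Minimize $\sum\kappa_{ij}(z_{ij}-z_j)$.

At an optimum, $z_{ij}-z_j=\max\{z_i-z_j,0\}$, so this is the usual linear program for the minimum cut. Computing the maximum flow value, with capacities in binary, is P-hard (Goldschlager et al., 1982). The claim follows from Lemma 4(a).

(b) Let $h_l=2^{-l-2}$ and $\theta\in[-h_0,h_0]$. Take variables $a_0,\dots,a_d$ and $b_0,\dots,b_d$, with the equations $a_0=\frac12+\theta$ and $b_0=\frac12$. For $l=1,\dots,d$, impose the four inequalities expressed by
$$
a_l\ge\max\{a_{l-1},b_{l-1}\}-h_l,\qquad b_l\le\min\{a_{l-1},b_{l-1}\}. \tag{8}
$$
Minimize $\sum_{l=1}^d2^{-l}\eta_l$, where $\eta_l=a_l-b_l$. The matrix $A$ has $16d+2$ nonzero entries and there are $6d+3$ separators, so $n=22d+5$.

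Define $\theta_0=\theta$ and $\theta_l=|\theta_{l-1}|-h_l$. We claim that
$$
\omega(\theta)=\sum_{l=1}^d2^{-l}\theta_l. \tag{9}
$$
Taking equality in (8) gives $\eta_l=\theta_l$. It keeps every $a_l$ and $b_l$ in $[0,3/4]$, so the side conditions $z'\le1-h$ hold. Thus the right-hand side of (9) is attained.

For the lower bound, put $F_d(\eta)=2^{-d}\eta$ and $F_l(\eta)=2^{-l}\eta+F_{l+1}(|\eta|-h_{l+1})$ for $1\le l<d$. Every slope of $F_l$ has the form $2^{-l}\pm2^{-l-1}\pm\dots\pm2^{-d}$, so $F_l$ is increasing. Every feasible point satisfies $\eta_l\ge|\eta_{l-1}|-h_l$. Backward induction then gives $\sum_{i\ge l}2^{-i}\eta_i\ge F_l(\eta_l)$. The objective is therefore at least $F_1(\eta_1)\ge F_1(\theta_1)$, which proves (9).

The map $\theta_{l-1}\mapsto\theta_l$ sends each half of $[-h_{l-1},h_{l-1}]$ affinely onto $[-h_l,h_l]$. So each of the $2^d$ sign patterns of $(\theta_0,\dots,\theta_{d-1})$ occurs on an open interval of values of $\theta$. On that interval, $\omega$ has slope
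$$
\sum_{l=1}^d2^{-l}\prod_{i<l}\operatorname{sgn}\theta_i,
$$
and these slopes are all different.

In the game, $\theta$ affects only the budget of the single-question category for the equation $a_0=\frac12+\theta$. Since $v_0$ is affine in $\theta$, the value has $2^d$ pieces with different slopes. By (1), the guarantee of a fixed contestant strategy is affine in $\theta$, so at least $2^d$ strategies are needed. ∎

To give "closed form" a precise meaning, define a *formula* to be a binary tree whose leaves are parameters of the game or real constants. Each internal node applies $+$, $-$, $\times$, $\div$, $\max$, $\min$, or a comparison with output $0$ or $1$. The formula may depend on the partition into categories, and must not divide by zero on valid inputs.

An expression with a bounded number of nested sums, products, maxima and minima, each over polynomially many terms, gives a formula of depth $O(\log n)$. This includes the values in Theorem 1 and Corollary 5 of Yao et al., and the value in Theorem 3 above for the first variant with categories.

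**Corollary 7.** *For $n=22d+5$, there is a partition into categories of size at most two for which every formula for the value of the second variant has depth at least $\sqrt{2d}-5/2$.*

*Proof.* Fix all parameters except $\theta$ as in Theorem 6(b). We claim that for a node of height at most $k$, the range of $\theta$ splits into finitely many points and at most $I_k=2^{k(k+5)/2}$ open intervals, on each of which the node computes a ratio of polynomials of degree at most $2^k$.

This is clear for $k=0$. For an internal node, refining the partitions of its children gives at most $2I_{k-1}$ intervals. An arithmetic operation at most doubles the degree. For the other operations, the difference of the children on each interval either vanishes identically or has at most $2^k$ zeros, at which we split the interval. This gives at most $2(2^k+1)I_{k-1}\le2^{k+2}I_{k-1}=I_k$ intervals, proving the claim.

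A rational function cannot agree with two different affine functions on two subintervals. So a formula of depth $D$ for the value satisfies $D(D+5)/2\ge d$, and the bound follows. ∎

## 6 Fixed Main and Consolation Prize Money

The instances of Section 5 are already instances of the third variant, with $M_K=0$ and $C_K=T_K$. Yao et al. require both pots to be positive, and we now show that this makes no difference. As in their paper, we identify a strategy of the host with its index vector.

**Theorem 8.** *Theorems 5 and 6 and Corollary 7 also hold for the third variant with $M_K,C_K>0$ for every category. In Theorem 6(b), the budget that varies is a consolation budget.*

*Proof.* Take an instance of the second variant from Lemma 4, with value $v$. Every optimal strategy of the host has all its entries at least $1$, so $T_K\ge1$. Keep the same questions, let $\rho_K=\max_{i\in K}\rho_i$, and set
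$$
M_K=\rho_K/2,\qquad C_K=T_K-1/2.
$$
It suffices to show that the old and new games have the same value and the same optimal strategies.

Every index vector $y$ of the new game satisfies $y(K)\ge M_K/\rho_K+C_K=T_K$. Hence, if $x$ is optimal in the old game,
$$
x^Ty\ge\sum_Ky(K)\min_{i\in K}x_i\ge\sum_KT_K\min_{i\in K}x_i=v. \tag{10}
$$

Next, let $y^*$ be optimal in the old game. In each category, choose a question with $\rho_i=\rho_K$, reduce its consolation prize by $1/2$, and give it the main prize $M_K$. This allocation is feasible in the new game and has index vector $y^*$. So the new game has value $v$, and all the old optimal strategies remain optimal.

Conversely, if $y$ is optimal in the new game, then (10) holds with equality. Since $x$ is positive, $y(K)=T_K$ for all $K$. Thus $y$ is feasible and optimal in the old game.

Finally, let $x$ be optimal in the new game. The allocation constructed from $y^*$ is a best response to $x$, and it has a positive consolation prize on every question. Hence $x$ is constant on each category, and its guarantee (1) in the old game equals $x^Ty^*=v$. ∎

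## 7 Conclusion

We have examined how far the solutions of the three quiz show games extend when prize money is reserved for categories. The solution of the first variant extends completely. The other two have no closed form, in the sense of Corollary 7, once categories may contain two questions. With three questions per category they simulate all rational matrix games.

The source of the difference is visible in Lemma 1. By rotating through any set of questions, the contestant can equalize her chances of winning their main prizes. Her chances of winning their consolation prizes then remain proportional to the odds $\rho_i$, and small differences in these odds are enough to encode the objective of a linear program.

We do not know whether two questions per category suffice for a simulation like that of Theorem 5. It would also be interesting to determine how the number of linear pieces of the value grows with $n$ when the number of categories is fixed.
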